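# Grouping pursuit is as hard as projection pursuit

Claude

*Autonomous unpublished manuscript*

## Summary

Grouping pursuit looks for subgroups of predictors that share a regression coefficient. We ask how many observations it needs when it must run in polynomial time. For a Gaussian design with $p$ predictors in $K$ groups of fixed proportions, exhaustive search succeeds at any positive ratio $n/p$ once the noise is small. We prove that an efficient method for small $n/p$ would solve a problem that contains no signal. Through a quantum reduction, it would find periodic projections of pure Gaussian noise, beyond the threshold established by Huang, Sellke and Sun for Lipschitz algorithms. The reduction is unconditional. Under the hypothesis that this threshold binds all efficient quantum algorithms, every such grouping needs $n$ of order $p$, two equal groups need $n\ge p/15$, and the hardest grouping with $K$ groups needs $n=\{1-\Theta(K^{-2}\log K)\}p$. A classical algorithm that knows only $K$ attains the last rate.

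**Keywords:** Approximate message passing; homogeneity; overlap gap property; quantum reduction; statistical-computational gap.

## 1 Introduction

A regression with many predictors becomes manageable when its coefficients have a simple description. For sparsity, efficient methods turn such a description into a large saving of observations. Shen and Huang (2010) proposed to seek a similar saving from grouping, where the coefficients take few distinct values, none of which need be zero. They wanted accurate grouping and prediction, with many more predictors than observations, from a method that avoids enumeration. This article studies how far those aims are compatible.

Consider the model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad n=\lceil\delta p\rceil,\qquad \sigma=\tau\sqrt n, \tag{1}$$

where $0<\delta<1$ and $X=(x_1,\dots,x_p)$ has independent $N(0,1)$ entries. Here $\tau$ is essentially the standard error of one coefficient when all others are known. The $\beta_j$ are drawn independently from a fixed distribution $\nu$, with mass $\nu_k>0$ at each of $K\ge2$ levels $\alpha_1<\dots<\alpha_K$. The quantities $X,\beta,\varepsilon$ are independent. Write $\mathcal A$ for the set of levels, $\gamma$ for their smallest gap, and $D=\alpha_K-\alpha_1$.

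An estimator returns a partition of the predictors into at most $K$ groups. Its risk, $\mathrm{Err}$, is the expected fraction of misplaced predictors under the best matching of groups. Call $\delta$ *attainable* if for every $\eta>0$ there are a constant $\tau>0$ and an estimator with $\limsup_{p\to\infty}\mathrm{Err}\le\eta$. Let $\delta_{\rm stat}(\nu)$ be the infimum of the attainable ratios. Let $\delta_{\rm comp}(\nu)$ be the same infimum for randomized polynomial-time estimators. Algorithms read real numbers through their binary digits and, unless stated otherwise, may use $\nu$ and $\tau$.

Methods for grouping include those of Tibshirani et al. (2005), Bondell and Reich (2008), Ke, Fan and Wu (2015), and Wang et al. (2022). The consistency theorem of Shen and Huang allows $p$ to be nearly exponential in $n$, subject to an eigenvalue condition over all groupings with few groups. In (1), however, the grouping carries order $p$ bits, while $Y$ carries $O(n\log p)$ bits about it at any polynomial signal-to-noise ratio. The realistic question is therefore whether $n/p$ can be small.

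Statistically it can; see Wu and Verdú (2012). It can also be small for efficient methods with special designs (Donoho, Javanmard and Montanari, 2013), or with known levels and exponentially small noise (Gamarnik, Kızıldağ and Zadik, 2021). Barriers are known for convex penalties (Celentano and Montanari, 2022) and first-order methods (Celentano, Montanari and Wu, 2020). Reductions from lattice problems concern sparse regression with correlated designs or unidentifiable coefficients (Gupte, Vafa and Vaikuntanathan, 2024), or a growing number of levels (Dean and Goldsmith, 2013; re-examined by Li, 2026). These do not determine $\delta_{\rm comp}(\nu)$.

We approach the question through projection pursuit, the search for a direction in which the points $x_1,\dots,x_p$ look non-Gaussian. Our main result converts any grouping estimator into an algorithm for this problem. The starting point is the quantum Fourier reduction of Regev (2009) and Stehlé et al. (2009). It also underlies decoded quantum interferometry (Jordan et al., 2024), whose relation to spin glass thresholds over finite fields is studied by Anschuetz, Gamarnik and Lu (2025) and Jordan, Nguyen and Zhou (2026). The usual reduction erases the hidden vector by decoding it exactly, which is impossible in (1) at fixed $\tau$. We replace erasure by subtraction of an estimate whose error is unaffected by moving a typical predictor to another group.

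Under Hypothesis P of Section 2.1, the reduction gives $\delta_{\rm stat}(\nu)=0<\delta_{\rm comp}(\nu)$ for every $\nu$, and

$$1-\sup_{\nu\text{ with }K\text{ levels}}\delta_{\rm comp}(\nu)\ \asymp\ \frac{\log K}{K^2}. \tag{2}$$

The hypothesis concerns optimization over pure noise. It assumes nothing about recovering a planted signal.

Section 2 presents the reduction, and Section 3 the matching estimator. Section 4 derives the sample sizes. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 From grouping pursuit to projection pursuit

### 2.1 The algorithmic threshold of projection pursuit

Given only $X$ and an even function $\phi$, consider maximizing $p^{-1}\sum_j\phi(x_j^Tu)$ over unit vectors $u\in\mathbb R^n$. Let $\mathcal M(\delta)$ consist of the random variables

$$W=\int_0^1h_t\,dB_t,\qquad E(h_t-1)^2\le\delta\quad\text{for all }t,$$

where $B$ is a Brownian motion and $h\ge0$ is progressively measurable, with independent initial randomness allowed.

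Huang, Sellke and Sun (2026, Theorems 1.2 and 1.16) characterize the empirical laws of $|x_j^Tu|$ attainable by algorithms with a dimension-free Lipschitz dependence on $X$. They form the 2-Wasserstein closure of the laws of $|W|$, $W\in\mathcal M(\delta)$. This class of algorithms includes gradient methods, Langevin dynamics and approximate message passing (AMP); see also Montanari and Zhou (2024). Its threshold is thus

$$\mathrm{ALG}(\phi,\delta)=\sup_{W\in\mathcal M(\delta)}E\phi(W).$$

Such overlap gap thresholds are commonly believed to limit efficient algorithms (Gamarnik, 2021). We formulate this belief for quantum algorithms.

**Hypothesis P.** For every $\delta\in(0,1)$, every even bounded Lipschitz $\phi$, every $\iota>0$, and every quantum polynomial-time algorithm mapping $X$ to a unit vector $u$,

$$P\Big(p^{-1}\sum_j\phi(x_j^Tu)\ge \mathrm{ALG}(\phi,\delta)+\iota\Big)\to0 .$$

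We need it only for two families of periodic functions. Let $d(x)$ be the distance from $x$ to $2\pi\mathbb Z$.

**Lemma 1.** For $W\in\mathcal M(\delta)$ and $R\ge1$,

$$E\cos(RW)\le2\sqrt{\delta(1-\delta)}+e^{-R^2/2}\qquad\text{if }\delta<1/2, \tag{3}$$

$$E\,d(RW)^2\ge\frac{(1-\delta)^2}{32\log\{12/(1-\delta)\}}. \tag{4}$$

### 2.2 Equivariant refinement

Put $M=I-X^TX/n$ and $\kappa=\gamma/(8D)$, so that $\kappa\le1/8$.

**Lemma 2.** There are $c,\rho>0$, depending on $\nu$ and $\delta$, such that with $s=\lceil\rho p\rceil$ the following event $\mathcal E$ has probability tending to one:

1. the $n$ singular values of $X$ lie between $(1-\sqrt\delta)\sqrt p/2$ and $3\sqrt p$;
2. $\|M_{S,S}\|\le\kappa$ whenever $|S|\le4s$;
3. $\|Xv\|\ge c\sqrt n\|v\|$ for every $v$ with at most $K^2$ distinct entries.

In particular, on $\mathcal E$ every $b$ with at most $K$ distinct entries satisfies

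$$\|b-\beta\|\le\frac{\|Y-Xb\|+\|\varepsilon\|}{c\sqrt n}. \tag{5}$$

Let $q$ equal $\alpha_k$ on $[\alpha_k-\gamma/4,\alpha_k+\gamma/4]$, be linear between these intervals, and be constant beyond them. It is 2-Lipschitz. Applying $q$ coordinatewise, define

$$\Psi_y(b)=q\big(b+X^T(y-Xb)/n\big),\qquad \mathcal B(\beta)=\{b\in[\alpha_1,\alpha_K]^p:\|b-\beta\|_0\le s\}.$$

This is a continuous relative of iterative hard thresholding (Blumensath and Davies, 2009). Write $e_j$ for the $j$th coordinate vector.

**Lemma 3.** Assume $\mathcal E$. Let $y=X\beta+\varepsilon$ and $w=X^T\varepsilon/n$, with $\|w\|\le\gamma\sqrt s/8$. Then $\Psi_y$ is a $1/4$-contraction of $\mathcal B(\beta)$ into itself. Its fixed point $b^*(\beta,\varepsilon)$ has the following properties.

(i) If $\varepsilon'$ and $w'$ satisfy the same condition, then $\|b^*(\beta,\varepsilon)-b^*(\beta,\varepsilon')\|\le\frac83\|w-w'\|$.

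(ii) For all but at most $29\|w\|^2/\gamma^2$ indices $j$,

$$b^*(\beta+ae_j,\varepsilon)=b^*(\beta,\varepsilon)+ae_j\qquad\text{whenever }\beta_j+a\in\mathcal A .$$

The fixed point does not depend on the starting point in $\mathcal B(\beta)$. This lets us use an arbitrary estimator without assuming that it is stable.

### 2.3 Algorithm for the reduction

Take any grouping estimator, draw its random bits, and hold them fixed. For a response $y$, assign the levels to its groups in the way that minimizes the residual norm, among the $K!$ possibilities. Call the resulting vector $\hat\beta(y)$. Let $b(y)$ be the result of applying $\Psi_y$ to $\hat\beta(y)$ a total of $p$ times.

Let $\chi(x)=2\gamma^{-1/2}\cos(2\pi x/\gamma)\,I(|x|\le\gamma/4)$, and let $G$ be the square root of the $N(0,\sigma^2I_n)$ density. Both have unit $L_2$ norm.

**Algorithm 1: Computation of a periodic projection.** The input is $X$ alone.

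*Step 1 (Superposition).* Prepare two registers $(z,y)\in\mathbb R^p\times\mathbb R^n$ with amplitude

$$G(y)\prod_{j=1}^p\sum_{k=1}^K\sqrt{\nu_k}\,\chi(z_j-\alpha_k).$$

*Step 2 (Response).* Add $X\beta(z)$ to $y$, where $\beta(z)$ rounds each coordinate of $z$ to the nearest level.

*Step 3 (Subtraction).* Subtract $b(y)$ from $z$, computing reversibly and clearing the workspace.

*Step 4 (Measurement).* Apply the Fourier transform to $y$ and measure it, obtaining $\omega\in\mathbb R^n$. Put $\theta=X^T\omega$.

*Step 5 (Correction).* Return $\omega$ and $\omega'=\omega-(XX^T)^{-1}X\sin\theta$, with the sine taken coordinatewise.

For a positive difference $a$ of two levels, define

$$r(a)=\sum_{\alpha_l-\alpha_k=a}\sqrt{\nu_k\nu_l}.$$

Let $\nu^{(K)}$ have levels $1,\dots,K$ and masses proportional to $\sin^4\{\pi k/(K+1)\}$.

**Theorem 1 (Reduction).** There are $\tau_0,C>0$, depending only on $\nu$ and $\delta$, with the following property. Suppose that $p^{-O(1)}\le\tau\le\tau_0$, and that an estimator running in time $T$ has $\limsup\mathrm{Err}\le\eta$. Put $\zeta=\tau+\eta^{1/4}$. Then Algorithm 1 runs in quantum time polynomial in $p$ and $T$, and

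$$P\{1/(4\tau)\le\|\omega\|\le1/\tau\}\ge1-C\zeta-o(1), \tag{6}$$

$$E\,p^{-1}\sum_j\cos(a\,x_j^T\omega)\ge r(a)-C\zeta-o(1) \tag{7}$$

for every positive difference $a$ of levels. If $\nu=\nu^{(K)}$, then for an absolute constant $C_0$,

$$E\,p^{-1}\sum_jd(x_j^T\omega')^2\le C_0\Big(\frac{1-\delta}{K^2}+\frac1{K^4}\Big)+C\zeta+o(1). \tag{8}$$

Theorem 1 uses no hypothesis. For small $\delta$, (7) goes beyond the Lipschitz limit (3). For large $K$, (8) goes beyond (4).

## 3 Estimation with unknown levels and proportions

The matching upper bound rests on the fact that a Gaussian mixture with few components cannot be very flat.

**Lemma 4.** Every mixture of $K\ge2$ normal densities with unit variance has Fisher information for location at least $\log K/(300K^2)$. For $K=2$ the information is at least $1/2$.

Let $\iota_K$ denote this bound, with $\iota_2=1/2$.

A *program* consists of an integer $m$, rational numbers $c_0,\dots,c_{m-1}$, bounded continuous piecewise linear functions $g_0,\dots,g_{m-1}$ with finitely many rational knots and values, and $K$ rational levels.

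**Algorithm 2: Adaptive message passing.** The inputs are $X$, $Y$ and $K$.

*Step 1 (Candidates).* For every program described by at most $\log_2p$ bits, start from $b^0=0$ and $z^{-1}=0$, and iterate

$$z^t=(Y-Xb^t)/\sqrt n+c_tz^{t-1},\qquad b^{t+1}=g_t(b^t+X^Tz^t/\sqrt n).$$

Round $b^m$ coordinatewise to the levels of the program.

*Step 2 (Selection).* Return the candidate $b$ with the smallest $\|Y-Xb\|$, together with its grouping.

**Theorem 2 (Efficient grouping).** Algorithm 2 runs in polynomial time. If $\delta>1-\iota_K$, there is $C=C(\nu,\delta)$ such that, for each sufficiently small fixed $\tau>0$, with probability tending to one its output has $\|b-\beta\|^2\le C\tau^2p$ and misplaces at most $C\tau^2p$ predictors.

## 4 Theory

Let $r=\max_ar(a)$. It is at least the geometric mean of the two largest group proportions.

**Theorem 3 (Sample size for grouping pursuit).** For every $\nu$, we have $\delta_{\rm stat}(\nu)=0$ and $\delta_{\rm comp}(\nu)\le1-\iota_K$. Under Hypothesis P,

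$$\delta_{\rm comp}(\nu)\ge\frac{1-\sqrt{1-r^2}}2>0, \tag{9}$$

and, for an absolute constant $C_1$,

$$\delta_{\rm comp}(\nu^{(K)})\ge1-\frac{C_1\log K}{K^2}. \tag{10}$$

In particular, (2) holds.

For two groups of equal proportions, $r=1/2$, so under Hypothesis P

$$\frac1{15}<\frac{2-\sqrt3}4\le\delta_{\rm comp}\le\frac12 .$$

For many groups, the fraction of observations that an efficient method can be guaranteed to save, relative to $n=p$, has exact order $K^{-2}\log K$. The lower bounds hold even when the levels and proportions are known.

The same barrier applies to prediction. The excess squared prediction error of $b$ at a new observation is $\|b-\beta\|^2$.

**Corollary 1 (Prediction).** Let $\delta<\delta_{\rm comp}(\nu)$. There is $c_1>0$ such that, for every fixed $\tau>0$, every polynomial-time estimator $b$ has $\limsup E\|b-\beta\|^2/p\ge c_1$. In contrast, least squares over all groupings into $K$ groups has $\|b-\beta\|^2/p\le C\tau^2$ with probability tending to one.

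## 5 Discussion

The lower bounds in Theorem 3 are conditional. Hypothesis P is unproved, and its extension to quantum algorithms deserves scrutiny, since related quantum methods can sample inside a shattered phase (Zhou et al., 2026). The qualitative conclusion needs less than the full hypothesis. Positivity of $\delta_{\rm comp}$ follows if the efficiently attainable mean of $\cos(Rx_j^Tu)$, for all large fixed $R$, is bounded by any function of $\delta$ that vanishes at zero. The problem in (8) is also a form of the search for an integer vector near a random subspace, for which Bogdanov et al. (2025) give separate evidence of hardness.

The constants are not sharp, and (9) does not reach the AMP threshold. Also, Theorem 3 concerns an arbitrarily large fixed signal-to-noise ratio, whereas recovery with no misplaced predictor requires $\tau\to0$. Theorem 1 covers that case, including constant $\sigma$, but the frequency $\|\omega\|$ then grows with $p$. The same lower bounds follow if (3) and (4) also limit efficient algorithms at polynomially growing frequencies. That assumption is not contained in Hypothesis P.

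## 6 Technical proofs

Unless called absolute, constants $C$ depend only on $\nu$ and $\delta$.

### Proof of Lemma 1

Let $W_t=\int_0^th\,dB$ and $m(t)=E\cos(RW_t)$. By Itô's formula, $m'(t)=-\frac12R^2E\{h_t^2\cos(RW_t)\}$ for almost every $t$. For $\lambda>1$ and $|x|\le1$,

$$-h^2x\le-x+\lambda(h-1)^2+\frac{x^2}{\lambda+x}\le-x+\lambda(h-1)^2+\frac{\lambda-x}{\lambda^2-1}.$$

The first inequality completes a square in $h-1$. The second bounds a convex function by its chord on $[-1,1]$. Hence

$$m'\le\frac{R^2\lambda^2}{2(\lambda^2-1)}\Big(\delta\lambda+\frac{1-\delta}\lambda-m\Big).$$

Taking $\lambda=\sqrt{(1-\delta)/\delta}$ and using $m(0)=1$ gives (3).

For (4), define $\ell$ by $\ell^{-2}=2\log\{12/(1-\delta)\}$, so that $\ell<1/2$. Put $t_0=1-\ell^2/R^2$. Then

$$RW=RW_{t_0}+\ell Z+R\int_{t_0}^1(h_t-1)\,dB_t,$$

where $Z$ is standard normal and independent of $W_{t_0}$. The last term has $L_2$ norm at most $\ell\sqrt\delta$.

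If $\pi/2<|x|\le\pi$, then $\|d(x+\ell Z)\|_2\ge\pi/2-\ell\ge\ell$. If $|x|\le\pi/2$, then

$$E\,d(x+\ell Z)^2\ge E(x+\ell Z)^2I(|\ell Z|\le\pi/2)\ge\ell^2\big(1-3e^{-1/(2\ell^2)}\big),$$

using $EZ^2I(|Z|>t)\le3e^{-t^2/4}$. Thus $\|d(x+\ell Z)\|_2\ge\ell\{1-(1-\delta)/4\}$ for every $x$. Since $d$ is 1-Lipschitz,

$$\|d(RW)\|_2\ge\ell\{1-(1-\delta)/4-\sqrt\delta\}\ge\ell(1-\delta)/4 .$$

Squaring gives (4). ∎

### Proof of Lemma 2

Part 1 is the standard bound on Gaussian singular values. Part 2 is the restricted isometry property, which holds for sufficiently small $\rho$ (Baraniuk et al., 2008).

For part 3, put $L=K^2$. The vectors concerned lie in at most $L^p$ subspaces of dimension at most $L$. Take a net of radius $c\sqrt\delta/3$ in the unit sphere of each. Each net has size bounded independently of $p$. If part 1 holds and part 3 fails, some net point has $\|Xv\|\le2c\sqrt n$. For one point this has probability at most $(4ec^2)^{n/2}$. Choose $c$ with $L(4ec^2)^{\delta/2}<1$ and apply the union bound. ∎

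### Proof of Lemma 3

We have $\Psi_y(b)=q\{\beta+M(b-\beta)+w\}$. For $b\in\mathcal B(\beta)$ and $|S|\le s$,

$$\|\{M(b-\beta)+w\}_S\|\le\kappa\|b-\beta\|+\|w\|\le\gamma\sqrt s/4. \tag{11}$$

So fewer than $s$ coordinates of $M(b-\beta)+w$ exceed $\gamma/4$ in absolute value. At every other coordinate $\Psi_y(b)$ equals $\beta$. Hence $\Psi_y(b)\in\mathcal B(\beta)$.

Let $y'=X\beta+\varepsilon'$ and $b'\in\mathcal B(\beta)$. Both $b-b'$ and $\Psi_y(b)-\Psi_{y'}(b')$ have at most $2s$ nonzero entries. Therefore

$$\|\Psi_y(b)-\Psi_{y'}(b')\|\le2\kappa\|b-b'\|+2\|w-w'\|.$$

As $\mathcal B(\beta)$ is closed and $2\kappa\le1/4$, this proves the contraction, the existence of a unique fixed point, and (i).

Since $b^*(\beta,0)=\beta$, (i) gives $\|b^*-\beta\|\le\frac83\|w\|$. Let $N$ be the set of coordinates where $M(b^*-\beta)+w$ exceeds $\gamma/4$ in absolute value. By (11), $\gamma\sqrt{|N|}/4\le\frac43\|w\|$, so $|N|\le29\|w\|^2/\gamma^2$.

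If $j\notin N$, then $b_j^*=\beta_j$. Adding $ae_j$ to both $b^*$ and $\beta$ leaves $M(b^*-\beta)+w$ unchanged. It also places the $j$th argument of $q$ in the flat interval around $\beta_j+a$. Thus $b^*+ae_j$ is the fixed point in $\mathcal B(\beta+ae_j)$. ∎

### Proof of Theorem 1

We analyze continuous registers first and treat precision at the end.

*The state.* Put $F(\xi)=\prod_j\chi(\xi_j)$. Since $\int\chi\chi'=0$ and $\|\chi'\|_2=2\pi/\gamma$,

$$\|F(\cdot-\Delta)-F\|_2\le\|\Delta^T\nabla F\|_2=2\pi\|\Delta\|/\gamma. \tag{12}$$

For the analysis, replace $b(y)$ by the limit of the iteration whenever that limit exists and lies within $2^{-p}$ of $b(y)$. For each $y$, the first register is a combination of disjointly supported translates of $F$. By (12), the replacement changes the state by $O(2^{-p})$.

Condition on $X$ and the random bits. On $\mathcal A^p\times(-\gamma/2,\gamma/2)^p\times\mathbb R^n$, with counting and Lebesgue measures, define

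$$\psi(\beta,\xi,\varepsilon)=\sqrt{\nu^{\otimes p}(\beta)}\,F(\xi)\,G(\varepsilon),$$

$$\Lambda(\beta,\xi,\varepsilon)=\big(\beta+\xi-b(X\beta+\varepsilon),\;X\beta+\varepsilon\big).$$

The map $\Lambda$ is injective, because $z+b(y)=\beta+\xi$ determines $\beta$. It preserves measure by Fubini's theorem. It therefore induces an isometry $U$ into $L_2(\mathbb R^p\times\mathbb R^n)$ that preserves nonnegativity. The state after Step 3 is $\Phi=U\psi$.

Under the density $\psi^2$, the pair $(\beta,\varepsilon)$ has its law in (1). Let $S_t$ translate the second register by $t$. After the Fourier transform, $S_t$ is multiplication by $e^{-i\omega^Tt}$. Hence $\langle\Phi,S_t\Phi\rangle$ is the conditional expectation of $e^{-i\omega^Tt}$.

*Good inputs.* Call $(\beta,\varepsilon)$ good if $\mathcal E$ holds, $\|\varepsilon\|\le2\tau n$, and $\hat\beta(X\beta+\varepsilon)\in\mathcal B(\beta)$.

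Suppose the first two conditions hold and the estimator misplaces at most $\rho'p$ predictors. The selected assignment has residual norm at most $2\tau n+3D\sqrt{\rho'}p$. By (5), it differs from $\beta$ in at most $s$ coordinates, provided $\rho'$ and $\tau_0$ are small constants. Markov's inequality then gives

$$P(\text{not good})\le C\eta+o(1). \tag{13}$$

On good inputs $\|w\|\le6\tau\sqrt p$. For small $\tau_0$, Lemma 3 applies, and $b(X\beta+\varepsilon)=b^*(\beta,\varepsilon)$ for large $p$.

*Proof of (7).* Fix a difference $a$ of levels, of either sign, and write $y=X\beta+\varepsilon$. Let $H_{j,a}$ be the event that $\beta_j+a\in\mathcal A$ but $b(y+ax_j)\ne b(y)+ae_j$.

This event requires that $(\beta,\varepsilon)$ is not good, or $(\beta+ae_j,\varepsilon)$ is not good, or $j$ is exceptional in Lemma 3(ii). Changing one coefficient changes probabilities by a factor at most $1/\min_k\nu_k$. Hence

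$$p^{-1}\sum_jP(H_{j,a})\le C(\eta+\tau^2)+o(1). \tag{14}$$

Let $Q_{j,a}$ be multiplication by the indicator of $\{\beta_j+a\in\mathcal A\}\setminus H_{j,a}$. Let $L_{j,a}$ move amplitude from $\beta$ to $\beta+ae_j$, discarding it if $\beta_j+a\notin\mathcal A$. This operator has norm at most one. Wherever the indicator equals one,

$$\Lambda(\beta+ae_j,\xi,\varepsilon)=\Lambda(\beta,\xi,\varepsilon)+(0,ax_j).$$

Consequently

$$S_{ax_j}UQ_{j,a}=UL_{j,a}Q_{j,a}. \tag{15}$$

All amplitudes are nonnegative, and $\langle\psi,L_{j,a}\psi\rangle=r(a)$ for $a>0$. Thus

$$\langle\Phi,S_{ax_j}\Phi\rangle\ge\langle\psi,L_{j,a}Q_{j,a}\psi\rangle\ge r(a)-\|I(H_{j,a})\psi\|.$$

Average over $j$, $X$ and the random bits. Jensen's inequality and (14) give (7).

*Proof of (6).* Fix $t$ with $\|t\|\le5\sigma$. Let $Q$ indicate that both $(\beta,\varepsilon)$ and $(\beta,\varepsilon+t)$ are good. The likelihood ratio of $\varepsilon+t$ to $\varepsilon$ has second moment at most $e^{25}$. By (13) and the Cauchy–Schwarz inequality,

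$$E\|(1-Q)\psi\|\le C\eta^{1/4}+o(1).$$

Where $Q=1$, Lemma 3(i) shows that $\Delta=b(y+t)-b(y)$ has $\|\Delta\|\le C\tau<\gamma/4$. Moreover,

$$\Lambda(\beta,\xi,\varepsilon)+(0,t)=\Lambda(\beta,\xi+\Delta,\varepsilon+t).$$

Let $V_t$ translate $\varepsilon$ by $t$. Since $\Delta$ does not depend on $\xi$, (12) gives

$$\|S_t\Phi-UV_t\psi\|\le2\|(1-Q)\psi\|+C\tau .$$

Also $\langle\psi,V_t\psi\rangle=\exp\{-\|t\|^2/(8\sigma^2)\}$. Uniformly in such $t$, therefore,

$$\big|Ee^{-i\omega^Tt}-e^{-\|t\|^2/(8\sigma^2)}\big|\le C\zeta+o(1).$$

Average over $t\sim N(0,8\lambda\tau^2I_n)$ for $\lambda=1,2$. Here $\|t\|^2/\sigma^2\to8\lambda<25$ in probability. With $\Gamma=4\tau^2\|\omega\|^2$, we obtain $|Ee^{-\lambda\Gamma}-e^{-\lambda}|\le C\zeta+o(1)$. It follows that

$$E(e^{-\Gamma}-e^{-1})^2\le C\zeta+o(1),$$

and Markov's inequality gives (6).

*Proof of (8).* Put $f_k=\sqrt{\nu_k}$ and $f_0=f_{K+1}=0$. Then $f_k=A_K\sin^2\{\pi k/(K+1)\}$ with $A_K^2\asymp1/K$. With absolute constants, and sums over $1\le k\le K$,

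$$\sum_k(f_{k+1}-f_{k-1})^2=O(K^{-2}),\qquad\sum_k(f_{k+1}-2f_k+f_{k-1})^2=O(K^{-4}),$$

and $\nu_1=\nu_K=O(K^{-5})$.

By (15), $S_{\pm x_j}\Phi=UL_{j,\pm1}\psi+R_j^\pm$, where $\|R_j^\pm\|\le2\|(1-Q_{j,\pm1})\psi\|$. By (14),

$$E\,p^{-1}\sum_j\|R_j^\pm\|^2\le4\nu_1+C\zeta+o(1). \tag{16}$$

Multiplication by $1-\cos\theta_j$ corresponds to $I-(S_{x_j}+S_{-x_j})/2$. The bound on second differences and (16) give

$$E\,p^{-1}\sum_j(1-\cos\theta_j)^2\le O(K^{-4})+C\zeta+o(1). \tag{17}$$

Multiplication by $\sin\theta_j$ corresponds to $i(S_{x_j}-S_{-x_j})/2$. Put $J_j=(L_{j,1}-L_{j,-1})/2$. This operator is real and antisymmetric, and it acts on one factor of the real product function $\psi$. The vectors $J_j\psi$ are therefore mutually orthogonal. Each has squared norm $O(K^{-2})$.

Let $\Pi$ be the orthogonal projection onto the kernel of $X$. Its trace is $p-n\le(1-\delta)p$, so

$$\sum_k\Big\|\sum_j\Pi_{kj}J_j\psi\Big\|^2=\sum_j\Pi_{jj}\|J_j\psi\|^2=O\{(1-\delta)pK^{-2}\}.$$

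Applying $\Pi$ to the remainders does not increase the sum of their squared norms. Thus

$$E\,p^{-1}\|\Pi\sin\theta\|^2\le O\{(1-\delta)K^{-2}+K^{-5}\}+C\zeta+o(1). \tag{18}$$

Finally, $X^T\omega'=\theta-\sin\theta+\Pi\sin\theta$, and $d(x-\sin x)\le\pi(1-\cos x)$ for every $x$. Now (8) follows from (17) and (18).

*Finite precision.* We may abort when $\|X\|>3\sqrt p$ and truncate $G$ to $[-p\sigma,p\sigma]^n$, at a cost of $o(1)$.

The estimator reads at most $T$ digits. Computing the assignment of levels from $\max(T,p)$ digits changes the residual bound above negligibly, and makes $\hat\beta(y)$ constant on dyadic cells. On each cell, the $p$th iterate is Lipschitz in $y$ with constant $e^{O(p)}$. A grid of mesh $\varrho=2^{-\mathrm{poly}(p,T)}$ therefore approximates $\Phi$ by a step function to within $2^{-p}$ in $L_2$.

The discretized state can be prepared efficiently. Step 1 is a product of explicit one-dimensional states (Grover and Rudolph, 2002). Steps 2 and 3 are reversible additions of rounded vectors.

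For a step function, the Fourier outcome modulo $2\pi/\varrho$ has as its density a trigonometric polynomial of degree $2^{\mathrm{poly}(p,T)}$. The quantum Fourier transform, after padding by polynomially many bits, samples it with exponentially small discretization error. Reduction to $(-\pi/\varrho,\pi/\varrho]^n$ changes $\omega$ only outside the event in (6). The averages in (7) and (8) are bounded, so this affects only $C$. ∎

### Proof of Lemma 4

Let $f$ be the mixture density, $\mathcal I\le1$ its Fisher information, and $\hat\nu$ the characteristic function of the mixing distribution. By Cauchy–Schwarz, $\sup f\le\frac12\int|f'|\le\frac12\sqrt{\mathcal I}$. Plancherel's identity gives

$$\int|\hat\nu(x)|^2e^{-x^2}dx=2\pi\int f^2\le\pi\mathcal I^{1/2},\qquad\int x^2|\hat\nu(x)|^2e^{-x^2}dx=2\pi\int f'^2\le\pi\mathcal I^{3/2}.$$

Take $\Omega^2=\log(e/\mathcal I)$. Using the first bound on $|x|\le1$ and the second on $1<|x|\le\Omega$ yields $\int_{-\Omega}^\Omega|\hat\nu|^2\le2e\pi\sqrt{\mathcal I}$.

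On the other hand, the Fejér kernel is nonnegative, so

$$\int_{-\Omega}^\Omega|\hat\nu(x)|^2(1-|x|/\Omega)\,dx\ge\Omega\sum_k\nu_k^2\ge\Omega/K.$$

Hence $\mathcal I\ge\log(e/\mathcal I)/(4e^2\pi^2K^2)$. Since $4e^2\pi^2<300$, this proves the claim when $\mathcal I\le1/K$. Otherwise the claim is immediate.

By Brown's identity, the Bayes squared error for estimating the component mean is $1-\mathcal I$. For $K=2$, clipping the observation to the interval between the two means has risk at most $1/2$. Thus $\mathcal I\ge1/2$. ∎

### Proof of Theorem 2

There are $O(p)$ programs, each running in polynomial time.

Let $\mathrm{mmse}(v)$ be the Bayes squared error for estimating $\beta_1$ from $\beta_1+\sqrt vZ$. Set

$$v_0=\tau^2+E\beta_1^2/\delta,\qquad v_{t+1}=\tau^2+\mathrm{mmse}(v_t)/\delta .$$

Run the iteration with $g_t$ the posterior mean at noise variance $v_t$, and with $c_t$ equal to $\delta^{-1}$ times the average derivative of $g_{t-1}$ at its arguments. The state evolution theorem (Bayati and Montanari, 2011, Theorem 1) shows that each $c_t$ converges to a constant and that $\|b^{t+1}-\beta\|^2/p\to\mathrm{mmse}(v_t)$.

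By Brown's identity and Lemma 4, $\mathrm{mmse}(v)\le(1-\iota_K)v$. Since $\delta>1-\iota_K$, some fixed $m$ gives $\|b^m-\beta\|^2\le C\tau^2p$ with probability tending to one.

Each $g_t$ is Lipschitz and has finite limits at $\pm\infty$, so it can be approximated uniformly by the functions allowed in a program. On $\|X\|\le3\sqrt p$, induction over the $m$ steps shows that sufficiently accurate approximations of the $g_t$ and $c_t$ change $b^m$ by at most $\tau\sqrt p$. Approximate the levels within $\tau$ as well. Rounding at most doubles the distance to any vector taking those levels. Hence one fixed program has output within $C\tau\sqrt p$ of $\beta$, and this program is tried for all large $p$.

The selected candidate therefore has residual norm at most $C\tau p$. By (5), it satisfies $\|b-\beta\|^2\le C\tau^2p$.

At most $4\|b-\beta\|^2/\gamma^2$ coordinates have $|b_j-\beta_j|\ge\gamma/2$. For small $\tau$, this is less than the size of every true group with probability tending to one. Each interval $(\alpha_k-\gamma/2,\alpha_k+\gamma/2)$ then contains exactly one of the at most $K$ values of $b$. All remaining coordinates are thus grouped correctly. ∎

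### Proof of Theorem 3

Least squares over all groupings into $K$ groups has residual norm at most $\|\varepsilon\|$. For any $\delta>0$, (5) gives $\|b-\beta\|^2\le C\tau^2p$ with probability tending to one. The last paragraph of the preceding proof then shows that $\delta_{\rm stat}=0$. Theorem 2 gives the upper bound on $\delta_{\rm comp}$.

Suppose that $\delta$ is attainable in polynomial time. An estimator for one noise level works at every smaller level, by adding noise. Theorem 1 therefore applies with fixed $\tau$ and arbitrarily small $\zeta$.

We apply Hypothesis P to $u=\omega/\|\omega\|$. On $\mathcal E$, the map $R\mapsto p^{-1}\sum_j\phi(Rx_j^Tu)$ has a Lipschitz constant independent of $p$. By a finite net, the hypothesis holds simultaneously for all $R$ in any fixed compact interval. Thus, if $\delta<1/2$, then (3), (6) and (7) imply

$$r(a)\le2\sqrt{\delta(1-\delta)}+e^{-a^2/(32\tau^2)}+C\zeta .$$

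Letting $\zeta\to0$ gives $r\le2\sqrt{\delta(1-\delta)}$, which proves (9).

For $\nu^{(K)}$, use $u=\omega'/\|\omega'\|$ and $\phi(x)=-d(Rx)^2$. On $\mathcal E$ we have $\|\omega'-\omega\|\le2/(1-\sqrt\delta)$. For small $\tau$, the event in (6) then gives $1\le\|\omega'\|\le2/\tau$. Combining (4) with (8) and letting $\zeta\to0$ yields

$$\frac{(1-\delta)^2}{32\log\{12/(1-\delta)\}}\le C_0\Big(\frac{1-\delta}{K^2}+\frac1{K^4}\Big).$$

Either $1-\delta\le K^{-2}$, or this inequality gives $1-\delta\le64C_0K^{-2}\log(12K^2)$. Both cases imply (10). ∎

### Proof of Corollary 1

Since $\delta$ is not attainable in polynomial time, there is $\eta_0>0$ such that every efficient estimator has $\limsup\mathrm{Err}>\eta_0$ at every fixed $\tau>0$. Rounding $b$ to $\mathcal A$ misplaces at most $4\|b-\beta\|^2/\gamma^2$ predictors, so we may take $c_1=\gamma^2\eta_0/4$. The bound for least squares was proved above. ∎

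## References

1. Anschuetz ER, Gamarnik D, Lu JZ. Spin glass transitions obstruct decoded quantum interferometry. arXiv:2509.14509; 2025.
2. Baraniuk R, Davenport M, DeVore R, Wakin M. A simple proof of the restricted isometry property for random matrices. Constr Approx 2008;28:253–63.
3. Bayati M, Montanari A. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans Inform Theory 2011;57:764–85.
4. Blumensath T, Davies ME. Iterative hard thresholding for compressed sensing. Appl Comput Harmon Anal 2009;27:265–74.
5. Bogdanov A, Rosen A, Vafa N, Vaikuntanathan V. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331; 2025.
6. Bondell HD, Reich BJ. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. Biometrics 2008;64:115–23.
7. Celentano M, Montanari A. Fundamental barriers to high-dimensional regression with convex penalties. Ann Statist 2022;50:170–96.
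8. Celentano M, Montanari A, Wu Y. The estimation error of general first order methods. Proc Conference on Learning Theory; 2020.
9. Dean T, Goldsmith A. Physical-layer cryptography through massive MIMO. arXiv:1310.1861; 2013.
10. Donoho DL, Javanmard A, Montanari A. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. IEEE Trans Inform Theory 2013;59:7434–64.
11. Gamarnik D. The overlap gap property: a topological barrier to optimizing over random structures. Proc Natl Acad Sci 2021;118(41).
12. Gamarnik D, Kızıldağ EC, Zadik I. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. IEEE Trans Inform Theory 2021;67:8109–39.
13. Grover L, Rudolph T. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112; 2002.
14. Gupte A, Vafa N, Vaikuntanathan V. Sparse linear regression and lattice problems. arXiv:2402.14645; 2024.
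15. Huang B, Sellke M, Sun N. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416; 2026.
16. Jordan SP, Nguyen QT, Zhou L. Regev's reduction reaches reconstruction. arXiv:2611.10283; 2026.
17. Jordan SP, Shutty N, Wootters M, et al. Optimization by decoded quantum interferometry. arXiv:2408.08292; 2024.
18. Ke ZT, Fan J, Wu Y. Homogeneity pursuit. J Amer Statist Assoc 2015;110:175–94.
19. Li Y. Has MIMO decoding been proved hard from lattice problems? arXiv:2609.05013; 2026.
20. Montanari A, Zhou K. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970; 2024.
21. Regev O. On lattices, learning with errors, random linear codes, and cryptography. J ACM 2009;56(6).
22. Shen X, Huang HC. Grouping pursuit through a regularization solution surface. J Amer Statist Assoc 2010;105:727–39.
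23. Stehlé D, Steinfeld R, Tanaka K, Xagawa K. Efficient public key encryption based on ideal lattices. Proc ASIACRYPT; 2009.
24. Tibshirani R, Saunders M, Rosset S, Zhu J, Knight K. Sparsity and smoothness via the fused lasso. J Royal Statist Soc Ser B 2005;67:91–108.
25. Wang W, Wu S, Zhu Z, Zhou L, Song PXK. Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036; 2022.
26. Wu Y, Verdú S. Optimal phase transitions in compressed sensing. IEEE Trans Inform Theory 2012;58:6241–63.
27. Zhou L, Shutty N, Sellke M, Jordan SP. Gibbs sampling in the shattered phase by decoded quantum interferometry. arXiv:2609.40345; 2026.
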